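# Accelerated Alternating Descent Without Averaging: Convergence, Divergence and the Number of Inner Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** Chambolle, Tan and Vaiter showed that alternating descent on two convex functions with a quadratic coupling can be accelerated with any number of inner steps, provided the inner iterates are averaged. Their implementation keeps only the last iterate. We ask which problems allow this. When the two coupling operators have the same range and act on signals with two channels, the unaveraged method converges for all convex functions exactly when each inner loop has a single step or a metric proportional to the coupling. Otherwise it can diverge exponentially, and no extrapolation with prescribed coefficients recovers the rate $O(1/k^2)$. For strongly convex problems with condition number $1/\mu$, one inner step is safe, and so are $4/\mu$ or more. Every number between $2$ and $c_0/\mu$, with $c_0$ an absolute constant, leads to divergence on some problem in dimension six. The accelerated rates do hold for quadratic functions, and locally for Huber total variation denoising of almost every image.

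**Keywords** Alternating descent · Accelerated methods · Inner iterations · Worst-case analysis · Total variation

## 1 Introduction

This paper concerns accelerated block descent methods which take several steps in one variable before moving to the other. For two variables with a quadratic coupling, Chambolle and Pock [5] proved that the overrelaxation of FISTA [2] can be combined either with exact block minimizations or with one proximal step per block. It is tempting to think that anything between these two extremes must work as well.

Chambolle, Tan and Vaiter [6] obtained accelerated rates for any number of steps, using the *averages* of the inner iterates. They then found that replacing the averages with the last iterates saves memory and time at no visible cost, and they left this observation unexplained. We ask what property of a problem makes the averages unnecessary, and how long the inner loops must be when this property fails.

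### 1.1 The Problem

Let $f:\mathcal X\to\mathbb R\cup\{+\infty\}$ and $g:\mathcal Y\to\mathbb R\cup\{+\infty\}$ be convex, proper and lower semicontinuous on Euclidean spaces, and let $A,B$ be linear maps into a third such space. We minimize

$$\mathcal E(z)=f(x)+g(y)+\tfrac12\|Ax+By\|^2,\qquad z=(x,y).\tag{1}$$

Fix symmetric positive semidefinite metrics $M,N$ and integers $K,L\ge1$. Given $(\bar x,\bar y)$, let $x_0=\bar x$, $y_0=\bar y$ and

$$x_j=\arg\min_x\ f(x)+\tfrac12\|Ax+B\bar y\|^2+\tfrac12\|x-x_{j-1}\|_M^2,\qquad 1\le j\le K,\tag{2}$$

$$y_l=\arg\min_y\ g(y)+\tfrac12\|Ax_K+By\|^2+\tfrac12\|y-y_{l-1}\|_N^2,\qquad 1\le l\le L.\tag{3}$$

We call $T(\bar x,\bar y)=(x_K,y_L)$ the *sweep*.

> **Algorithm 1** Accelerated alternating descent without averaging
>
> Choose $z^0$ and parameters $\beta_k\in[0,1]$. Let $z^{-1}=z^0$ and, for $k\ge0$,
> $$\bar z^k=z^k+\beta_k(z^k-z^{k-1}),\qquad z^{k+1}=T(\bar z^k).\tag{4}$$

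Removing the averages from Algorithms 2 and 3 of [6] gives (4) with, respectively,

$$\beta_k=\frac{t_k-1}{t_{k+1}}\quad(k\ge1),\qquad t_1=1,\quad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\tag{5}$$

and, for a constant $t>1$,

$$\beta_k=\omega^2,\qquad \omega=1-1/t.\tag{6}$$

We show first that the rates of [6] survive if each inner loop has a single step, or a metric proportional to the coupling, or a quadratic function, or a length of at least four times the condition number (Theorem 1). For strongly convex problems, the linear rate also holds locally whenever the proximity operators are differentiable at the solution (Theorem 2).

The main results go in the other direction. On a quadratic function, $K$ steps amount to one step in another metric. For $K\ge2$ this metric generally depends on the Hessian. We build convex functions for which it turns with the current point, so that the iterates spiral outwards (Theorem 3). For two-channel signals and operators with the same range, this gives an exact convergence criterion (Corollary 1). The effect does not fade with longer loops. In the worst case it persists until their length reaches the order of the condition number (Theorem 4), which matches Theorem 1 up to a constant factor.

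It was suggested in [6] to study such shortcuts through inexact accelerated schemes [1,15,17]. Bounds for inexact alternating minimization on (1), in terms of the inner errors, have since appeared in [9]. Error criteria of this kind typically require inner loops whose length is the condition number of the subproblem times a logarithm [12]; see [4] for a randomized way to remove the logarithm. They do not tell what happens with shorter loops. Our results show that, for Algorithm 1, the logarithm is unnecessary while the condition number cannot be avoided.

Two ideas behind our examples are known. Nonreal eigenvalues hinder extrapolation [3,14]. Also, the heavy-ball method can be stable on all quadratics and still cycle on a convex function [10], in particular along planar rotations [7]. The work here is to produce a rotation from the sweep (2)–(3), although no quadratic problem makes it unstable.

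Sections 2 and 3 contain the positive results. The divergent examples are built in Sect. 4 and made uniform in the number of steps in Sect. 5. Section 6 treats the even/odd splitting of the total variation.

### 1.2 Main Assumptions

We assume that $\mathcal E$ has a minimizer $z^*$, and that $M+A^*A$ and $N+B^*B$ are positive definite. We take these two forms as the scalar products of $\mathcal X$ and $\mathcal Y$, so that

$$M+A^*A=I,\qquad N+B^*B=I.\tag{7}$$

For the usual choice $M=I/\tau-A^*A$ this is only a rescaling. Strong convexity is measured in these norms, so a modulus $\mu$ plays the role of an inverse condition number. Step (2) becomes

$$x_j=\operatorname{prox}_f(Mx_{j-1}-A^*B\bar y).\tag{8}$$

We call $f$ *quadratic* if $\operatorname{prox}_f$ is affine. This includes convex quadratic polynomials restricted to an affine subspace. Finally, we let $W(m)=1+m+\dots+m^{K-1}$.

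## 2 Descent Rules for the Last Iterate

### 2.1 One Inner Loop

Let $\Phi(x)=f(x)+\frac12\|Ax+B\bar y\|^2$. We look for a metric $Q$, independent of $(\bar x,\bar y)$, such that

$$\Phi(x)+\tfrac12\|x-x_0\|_Q^2\ \ge\ \Phi(x_K)+\tfrac12\|x-x_K\|_{Q+A^*A}^2\qquad\text{for all }x.\tag{9}$$

**Lemma 1** *Inequality (9) holds with some $0\le Q\le M/K$ in each of the following cases:*

*(a) $K=1$;*

*(b) $M$ and $A^*A$ are proportional, that is, $M=mI$ with $m\in[0,1]$;*

*(c) $f$ is quadratic;*

*(d) $f-\frac2K\|\cdot\|_M^2$ is convex, as happens if $f$ is $\mu$-strongly convex and $K\ge4/\mu$.*

*Proof* Let $\Delta_j=x_j-x_{j-1}$. The objective in (2) is $1$-strongly convex, so

$$\Phi(x)+\tfrac12\|x-x_{j-1}\|_M^2\ge\Phi(x_j)+\tfrac12\|\Delta_j\|_M^2+\tfrac12\|x-x_j\|^2.\tag{10}$$

Taking $x=x_{j-1}$ and using $M\le I$ gives

$$\Phi(x_{j-1})\ge\Phi(x_j)+\|\Delta_j\|_M^2.\tag{11}$$

The optimality condition of the last step is

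$$-M\Delta_K\in\partial\Phi(x_K).\tag{12}$$

(a) This follows from (10), with $Q=M$.

(b) Sum (10) with the weights $m^{K-j}/W(m)$, and use $\Phi(x_j)\ge\Phi(x_K)$. The intermediate distances cancel, leaving

$$\Phi(x)+\frac{m^K}{2W(m)}\|x-x_0\|^2\ge\Phi(x_K)+\frac1{2W(m)}\|x-x_K\|^2.$$

Since $1-m^K=(1-m)W(m)$, this is (9) with $Q=m^KI/W(m)\le M/K$.

(c) The linear part $J$ of $\operatorname{prox}_f$ is symmetric, with $0\le J\le I$. Let

$$P=M^{1/2}JM^{1/2},\qquad Q=M^{1/2}P^{K-1}W(P)^{-1}M^{1/2}.\tag{13}$$

As $0\le P\le I$, we have $0\le Q\le M/K$. By (8), $M^{1/2}\Delta_{j+1}=PM^{1/2}\Delta_j$. Hence

$$M^{1/2}(x_K-x_0)=W(P)M^{1/2}\Delta_1,\qquad M\Delta_K=Q(x_K-x_0).$$

By (12), $x_K$ minimizes $\Phi+\frac12\|\cdot-x_0\|_Q^2$, which gives (9).

(d) We start with an estimate in the spirit of [8]. By (8),

$$\|\Delta_{j+1}\|_M\le\|\Delta_{j+1}\|\le\|M\Delta_j\|\le\|\Delta_j\|_M.$$

Therefore (11) yields $\Phi(x_j)-\Phi(x_K)\ge(K-j)\|\Delta_K\|_M^2$. Summing (10) with $x=x_K$, we find

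$$\tfrac12\|x_K-x_0\|_M^2\ge\sum_{j=1}^K\big(K-j+\tfrac12\big)\|\Delta_K\|_M^2=\tfrac{K^2}2\|\Delta_K\|_M^2.$$

Consequently

$$\langle M\Delta_K,x-x_K\rangle\le\tfrac1K\big(\|x-x_0\|_M+\|x-x_K\|_M\big)\|x-x_K\|_M\le\tfrac1{2K}\|x-x_0\|_M^2+\tfrac3{2K}\|x-x_K\|_M^2.$$

On the other hand, (12) and the assumption on $f$ give

$$\Phi(x)+\langle M\Delta_K,x-x_K\rangle\ge\Phi(x_K)+\tfrac12\|x-x_K\|^2_{A^*A+4M/K}.$$

Together these prove (9) with $Q=M/K$. □

### 2.2 The Full Sweep

Lemma 1 applies equally to the second loop, with $(g,B,N,L)$ in place of $(f,A,M,K)$. Suppose that the two loops satisfy (9), with metrics $Q$ and $R$. Following [6], we add the two inequalities and use

$$\tfrac12\|Ax+By\|^2+\tfrac12\|Ax_K+B\bar y\|^2-\tfrac12\|Ax+B\bar y\|^2-\tfrac12\|Ax_K+By\|^2=\langle A(x-x_K),B(y-\bar y)\rangle .$$

The right-hand side is at least $-\frac12\|A(x-x_K)\|^2-\frac12\|B(y-\bar y)\|^2$. Thus, for all $z$ and $\bar z$,

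$$\mathcal E(z)+\tfrac12\|z-\bar z\|_S^2\ge\mathcal E(T\bar z)+\tfrac12\|z-T\bar z\|_S^2,\tag{14}$$

where

$$S=\operatorname{diag}(Q,\,R+B^*B)\ \le\ \bar S:=\operatorname{diag}(M/K,\,N/L+B^*B)\ \le\ I.$$

## 3 Convergence Rates

### 3.1 Global Rates

Passing from (14) to a rate is classical [2,6]. To shorten the formulas we place the origin at $z^*$ and subtract $\mathcal E(z^*)$ from the energy.

For rule (5), apply (14) with $\bar z=\bar z^k$ and $z=(1-1/t_{k+1})z^k$, and multiply by $t_{k+1}^2$. We have $t_{k+1}(t_{k+1}-1)=t_k^2$ and

$$t_{k+1}\bar z^k-(t_{k+1}-1)z^k=t_kz^k-(t_k-1)z^{k-1}.$$

By convexity, $t_k^2\mathcal E(z^k)+\frac12\|t_kz^k-(t_k-1)z^{k-1}\|_S^2$ is therefore nonincreasing. For $k=1$ it is at most $\frac12\|z^0\|_S^2$, by (14) with $z=0$. Moreover $t_k\ge(k+1)/2$.

For rule (6), assume that

$$\mathcal E-\tfrac1{2t(t-1)}\|\cdot\|_{\bar S}^2\quad\text{is convex.}\tag{15}$$

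This follows from condition (36) of [6]. In particular it holds if $f,g$ are $\mu$-strongly convex and $t(t-1)\mu\ge1$. It implies

$$\mathcal E(\omega z^k)\le\omega\mathcal E(z^k)-\tfrac1{2t^3}\|z^k\|_S^2.$$

Also $\bar z^k-\omega z^k=\omega(z^k-\omega z^{k-1})+(1-\omega)z^k/t$, so that

$$\|\bar z^k-\omega z^k\|_S^2\le\omega\|z^k-\omega z^{k-1}\|_S^2+t^{-3}\|z^k\|_S^2.$$

Taking $z=\omega z^k$ in (14), we obtain

$$V_{k+1}\le\omega V_k,\qquad V_k:=\mathcal E(z^k)+\tfrac12\|z^k-\omega z^{k-1}\|_S^2.\tag{16}$$

We have proved the following.

**Theorem 1** *Suppose that each of the two inner loops falls under one of the cases (a)–(d) of Lemma 1. With rule (5), Algorithm 1 satisfies, for $k\ge1$,*

$$\mathcal E(z^k)-\mathcal E(z^*)\le\frac{2\|z^0-z^*\|_{\bar S}^2}{(k+1)^2}.$$

*With rule (6), and under (15), it satisfies*

$$\mathcal E(z^k)-\mathcal E(z^*)\le\omega^k\Big(\mathcal E(z^0)-\mathcal E(z^*)+\tfrac1{2t^2}\|z^0-z^*\|_{\bar S}^2\Big).$$

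These bounds are no larger than those proved in [6] with averaging. They account for the toy experiment of [6, Sect. 6], in which $M=0$ and $g$ is quadratic.

### 3.2 A Local Rate

We now linearize at the solution, as is done for forward–backward methods in [11]. Let $f,g$ be $\mu$-strongly convex, and use rule (6) with $t(t-1)\mu\ge1$. Assume that

$$\operatorname{prox}_f\text{ and }\operatorname{prox}_g\text{ are differentiable at }Mx^*-A^*By^*\text{ and }Ny^*-B^*Ax^*,\text{ respectively.}\tag{17}$$

The map $\operatorname{prox}_f$ is the gradient of a convex function and is $(1+\mu)^{-1}$-Lipschitz. Its Jacobian $J$ is therefore symmetric, with $0\le J\le I/(1+\mu)$. Hence $J=\operatorname{prox}_{f_0}$, where $f_0(x)=\frac12\langle(J^{-1}-I)x,x\rangle$ on the range of $J$ and $f_0=+\infty$ elsewhere. This function is quadratic and $\mu$-strongly convex. Define $g_0$ in the same way.

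Starting from $z^*$, all inner iterates stay at $z^*$. By the chain rule, $DT(z^*)$ is thus the sweep of the problem $(f_0,g_0)$. For that problem, (16) gives $\frac\mu2\|z^k\|^2\le\omega^{k-1}V_1<\infty$ from *any* pair $(z^{-1},z^0)$. So the differential at $(z^*,z^*)$ of the map $(z^{k-1},z^k)\mapsto(z^k,z^{k+1})$ has spectral radius at most $\sqrt\omega$.

For each $\delta>0$, there is then a norm in which this map multiplies small distances to $(z^*,z^*)$ by at most $\sqrt\omega+\delta$. This is Ostrowski's argument [13, Sect. 10.1], and it yields:

**Theorem 2** *Let $f,g$ be $\mu$-strongly convex and satisfy (17). Use rule (6) with $t(t-1)\mu\ge1$, and any $K,L$. Then $z^k\to z^*$ if $z^0$ is close enough to $z^*$. Whenever $z^k\to z^*$, one has $\limsup_k\|z^k-z^*\|^{2/k}\le\omega$.*

## 4 Divergence

In this section the variables have two channels, on each of which $A,B,M,N$ act separately. We regard the channels as real and imaginary parts, which amounts to complexifying the spaces. For $a,b\in\mathbb C$, we write $\langle a,b\rangle$ for the scalar product of $\mathbb R^2$, and $a\wedge b=\operatorname{Re}a\operatorname{Im}b-\operatorname{Im}a\operatorname{Re}b$.

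### 4.1 Rotating Eigenvectors

We will use strongly convex functions such that

$$f(px)=|p|^2f(x),\qquad g(py)=|p|^2g(y)\qquad\text{for all }p\in\mathbb C\setminus\{0\}.\tag{18}$$

Then $z^*=0$, $\mathcal E(z^*)=0$, and $T(pz)=pT(z)$ for all $p\in\mathbb C$, although $T$ need not be linear. If $Tz^0=\lambda z^0$, Algorithm 1 produces $z^k=p_k(\lambda)z^0$, where

$$p_0=1,\qquad p_1=\lambda,\qquad p_{k+1}=\lambda\big((1+\beta_k)p_k-\beta_kp_{k-1}\big).$$

Let $\Gamma(\lambda)=\max_\pm|\lambda\pm\sqrt{\lambda^2-\lambda}|$, the largest modulus of a characteristic root when $\beta_k=1$. Uniformly for bounded $\zeta$,

$$\Gamma(1-\varepsilon\zeta)=1+\sqrt\varepsilon\,\big|\operatorname{Im}\sqrt\zeta\big|+O(\varepsilon).\tag{19}$$

The next lemma shows that the dominant root is really observed, including for variable $\beta_k$.

**Lemma 2** *Let $\mathcal K$ be a compact set of nonreal numbers on which $\Gamma>1$. There are $\bar\beta<1$ and $\kappa>1$ such that $\liminf_k|p_k(\lambda)|^{1/k}\ge\kappa$ for all $\lambda\in\mathcal K$ and all sequences $\beta_k\in[0,1]$ with $\liminf_k\beta_k\ge\bar\beta$.*

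*Proof* Write $\lambda=\ell^2$ with $\operatorname{Im}\ell>0$, and let $r$ solve $r+1/r=2\ell$ with $|r|>1$. Then $\Gamma(\lambda)=|\ell r|$. The ratios $r_k=p_{k+1}/(\ell p_k)$ satisfy $r_0=\ell$ and $r_k=(1+\beta_k)\ell-\beta_k/r_{k-1}$. By induction they are well defined, and

$$\operatorname{Im}r_k\ge\operatorname{Im}\ell+\beta_k\frac{\operatorname{Im}r_{k-1}}{|r_{k-1}|^2}>0.$$

Furthermore,

$$r_k-r=\beta_k\frac{r_{k-1}-r}{r\,r_{k-1}}-(1-\beta_k)\Big(\ell-\frac1r\Big).$$

Hence $\delta_k=|r_k-r|/\sqrt{\operatorname{Im}r_k}$ satisfies

$$\delta_k\le\frac{\delta_{k-1}}{|r|}+(1-\beta_k)\frac{|\ell-1/r|}{\sqrt{\operatorname{Im}\ell}}.$$

It follows that $\limsup_k\delta_k\le C(1-\bar\beta)$, with $C$ depending only on $\mathcal K$. Since $|r_k-r|^2\le\delta_k^2(|r|+|r_k-r|)$, the quantity $\limsup_k|r_k-r|$ tends to zero as $\bar\beta\to1$, uniformly on $\mathcal K$. We conclude from $|p_{k+1}/p_k|=|\ell r_k|$. □

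It remains to produce an eigenvalue $1-\varepsilon\zeta$ with $\varepsilon$ small and $\zeta$ away from the real axis.

### 4.2 Two Quadratic Problems with Different Metrics

Our hypothesis concerns the real, single-channel operators.

**(H)** There is $n=(v,w)\ne0$ with $Av+Bw=0$, such that either $K\ge2$ and $Mv\notin\mathbb Rv$, or $L\ge2$ and $Nw\notin\mathbb Rw$.

We treat the first alternative. The order of the loops enters the proof only through (14), so the second is handled by exchanging the roles of $f$ and $g$.

Note that $Av\ne0$, since otherwise $Mv=v$. Normalize $\|v\|=1$, and complete $v$ to an orthonormal basis $(v,e)$ of the plane spanned by $v$ and $Mv$. We use coordinates

$$x=av+be,\qquad y=cw,$$

in which $n=(1,0,1)$. Our functions will be infinite outside this plane and this line, and our starting points will lie in them. We may therefore replace $\mathcal X,\mathcal Y$ with these subspaces, and $M,N$ with their compressions. Both (7) and $Mv\notin\mathbb Rv$ remain true.

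In this subsection $a,b,c$ are real. For $\gamma\in\mathbb R$ and $s>0$, consider $g=0$ together with either of the functions

$$f_1=\gamma a+\tfrac s2b^2,\qquad f_2=\gamma a+\iota_{\{b=0\}},$$

where $\iota$ denotes the convex indicator function. Let $\mathcal E_j$ and $T_j^\gamma$ be the corresponding energies and sweeps. By Lemma 1(c), they satisfy (14) with metrics $S_j=\operatorname{diag}(Q_j,R+B^*B)$ which do not depend on $\gamma$. Set

$$\rho_j=\|n\|^2_{S_j}\ge\|Bw\|^2>0.$$

Let $H=\{a=0\}\subset\mathbb R^3$, and define linear maps $G_j:H\times\mathbb R\to\mathbb R^3$ by $G_j(h,\gamma)=h-T_j^\gamma h$.

Suppose that $G_j(h,\gamma)=\nu n$. Apply (14) with $\bar z=h$ and $z=T_j^\gamma h+\theta n$. Since $\mathcal E_j$ is affine along $n$ with slope $\gamma$, we get

$$\theta(\gamma-\nu\rho_j)+\tfrac12\nu^2\rho_j\ge0\qquad\text{for all }\theta\in\mathbb R,$$

so that $\gamma=\nu\rho_j$. If $\nu=0$, then $\gamma=0$ and (14) shows that $h$ minimizes $\mathcal E_j$. This forces $h\in\mathbb Rn\cap H=\{0\}$. Therefore

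$$G_j\text{ is an isomorphism, and }\ G_j^{-1}(n)=(h_j,\rho_j)\ \text{ for some }h_j\in H.\tag{20}$$

In other words, $\rho_j$ is the slope needed to make the sweep advance along $-n$ at unit speed.

We now compare the two slopes. Let $q(m)=m^K/W(m)$. For $f_2$, the operator $J$ in (13) is the projection onto $v$. Then $M^{1/2}v$ is an eigenvector of $P$ with eigenvalue $\langle Mv,v\rangle$, so $\|v\|_{Q_2}^2=q(\langle Mv,v\rangle)$. For $f_1$, we have $J\to I$ and $Q_1\to q(M)$ as $s\to0$. Hence

$$\lim_{s\to0}\,(\rho_1-\rho_2)=\langle q(M)v,v\rangle-q(\langle Mv,v\rangle).$$

On $(0,1)$ we have $q(m)=\frac{1-m}{1-m^K}-(1-m)$, and

$$q''(m)=\frac{Km^{K-2}\psi(m)}{(1-m^K)^3},\qquad\psi(m)=(K-1)(1-m^{K+1})-(K+1)(m-m^K).$$

Here $\psi(1)=\psi'(1)=0$ and $\psi''(m)=K(K^2-1)m^{K-2}(1-m)>0$. So $q$ is strictly convex on $[0,1]$. Since $v$ is not an eigenvector of $M$, Jensen's inequality makes the above limit positive. We fix $s>0$ such that

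$$\rho_1\ne\rho_2.\tag{21}$$

### 4.3 A Function Which Combines Them

We return to complex coordinates. For $\alpha\in\mathbb R$, $\rho$ near $\rho_1$ and small $\varepsilon>0$, let

$$f=\frac{\varepsilon\rho}2|a|^2+\frac s2|b|^2+\varepsilon\,\big|a\wedge e^{i\alpha}b\big|,\qquad g=\frac{\varepsilon^2}2|c|^2.\tag{22}$$

These functions satisfy (18). If $\varepsilon<\rho s/2$, then $f$ is the maximum of two positive definite quadratic forms, hence strongly convex.

We magnify the problem near $e^{i\alpha}n$. Since $Av+Bw=0$,

$$T(e^{i\alpha}n+\varepsilon z)=e^{i\alpha}n+\varepsilon\,\widetilde T(z),$$

where $\widetilde T$ is the sweep of the convex functions

$$\tilde f=\rho\langle e^{i\alpha},a\rangle+\frac{\varepsilon\rho}2|a|^2+\frac s2|b|^2+\big|\operatorname{Im}b+\varepsilon\,a\wedge e^{i\alpha}b\big|,\qquad\tilde g=\varepsilon\langle e^{i\alpha},c\rangle+\frac{\varepsilon^2}2|c|^2.$$

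These are finite and jointly continuous in all variables and parameters, including at $\varepsilon=0$. Their proximity operators, and hence $\widetilde T$, are therefore jointly continuous too.

At $\varepsilon=0$ the problem splits into its real and imaginary parts. The real part is that of $f_1$, with $\gamma=\rho\cos\alpha$. In the imaginary part, the term $|\operatorname{Im}b|$ makes the proximity operator return $\operatorname{Im}b=0$ for all small arguments. So, when $\operatorname{Im}z$ and $\alpha$ are small, the imaginary part of the sweep is $T_2^\gamma$ with $\gamma=\rho\sin\alpha$.

For $\xi=(h,\rho,\alpha)\in(H+iH)\times\mathbb R^2$ and $\zeta\in\mathbb C$, define

$$\Psi_{\varepsilon,\zeta}(\xi)=h-\widetilde T(h)-\zeta\,(e^{i\alpha}n+\varepsilon h)\in\mathbb C^3.$$

This vanishes, for $\varepsilon>0$, exactly when $e^{i\alpha}n+\varepsilon h$ is an eigenvector of $T$ with eigenvalue $1-\varepsilon\zeta$. Near $\xi_*=(h_1,\rho_1,0)$ we have

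$$\Psi_{0,1}(\xi)=G_1(\operatorname{Re}h,\rho\cos\alpha)+i\,G_2(\operatorname{Im}h,\rho\sin\alpha)-e^{i\alpha}n.$$

This is a smooth map between real spaces of dimension six, and it vanishes at $\xi_*$.

Let $\mathcal D$ be its differential at $\xi_*$, and suppose that $\mathcal D(\dot h,\dot\rho,\dot\alpha)=0$. By (20), the real part gives $(\operatorname{Re}\dot h,\dot\rho)=0$, and the imaginary part gives

$$(\operatorname{Im}\dot h,\ \rho_1\dot\alpha)=\dot\alpha\,(h_2,\rho_2).$$

By (21), $\dot\alpha=0$, and then $\operatorname{Im}\dot h=0$. So $\mathcal D$ is invertible.

Consequently $\xi\mapsto\xi-\mathcal D^{-1}\Psi_{0,1}(\xi)$ sends a small closed ball around $\xi_*$ into the concentric ball of half its radius. We choose the ball so that $\rho\ge\rho_1/2$ on it. For $(\varepsilon,\zeta)$ close to $(0,1)$, uniform continuity shows that $\xi\mapsto\xi-\mathcal D^{-1}\Psi_{\varepsilon,\zeta}(\xi)$ still sends the ball into itself. Brouwer's theorem gives a zero of $\Psi_{\varepsilon,\zeta}$.

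The resulting eigenvector has bounded norm and $|a|=1$, so its energy is at least $\varepsilon\rho_1/4$. Finally, if we fix a nonreal $\zeta$ close to $1$ and then take $\varepsilon$ small, (19) shows that Lemma 2 applies. This proves:

**Theorem 3** *Assume (H), and let the variables have two channels. There are $\varepsilon_0,c_1>0$ and $\vartheta\in(0,\pi/2)$ with the following property. For every $\lambda$ in the sector*

$$\Lambda=\{1-\varepsilon e^{i\varphi}:\ 0<\varepsilon\le\varepsilon_0,\ |\varphi|\le\vartheta\},$$

*there are strongly convex $f,g$ satisfying (18) and a point $z^0\ne0$ such that*

$$Tz^0=\lambda z^0,\qquad\mathcal E(z^0)\ge c_1|1-\lambda|\,\|z^0\|^2.$$

*In particular, there are such $f,g,z^0$ and a number $\bar\beta<1$ for which $\|z^k\|$ and $\mathcal E(z^k)$ grow exponentially whenever $\liminf_k\beta_k\ge\bar\beta$. This includes rule (5).*

### 4.4 Two Consequences

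If $A$ and $B$ have the same range, every $v$ and every $w$ can be completed to a pair with $Av+Bw=0$. An operator for which all nonzero vectors are eigenvectors is scalar. So (H) fails exactly when both loops are of type (a) or (b), and Theorems 1 and 3 complement each other.

**Corollary 1** *Let $A$ and $B$ have the same range, let the variables have two channels, and use rule (5). Then $\mathcal E(z^k)\to\min\mathcal E$ for all $f,g,z^0$ as in Sect. 1 if and only if both of the following hold:*

- *$K=1$, or $M$ and $A^*A$ are proportional;*
- *$L=1$, or $N$ and $B^*B$ are proportional.*

One might hope to repair the method by another extrapolation of the last iterates, of the form

$$z^{k+1}=T\Big(\sum_{j=0}^k\beta_{k,j}z^j\Big),\qquad\sum_{j=0}^k\beta_{k,j}=1,\tag{23}$$

with real coefficients independent of $f,g,z^0$. On the problems of Theorem 3 we again have $z^k=p_k(\lambda)z^0$, with $\deg p_k\le k$ and $p_k(1)=1$.

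We use a theorem of Szegő [16]. Let a compact set $\Omega$ be bounded by a Jordan curve made of finitely many analytic arcs, with exterior angle $\delta\pi$, $0<\delta\le2$, at a point $\lambda_0$. Then every polynomial $\chi$ of degree at most $d$ satisfies $|\chi'(\lambda_0)|\le Cd^{\delta}\max_\Omega|\chi|$, where $C$ depends only on $\Omega$ and $\lambda_0$.

Take $\Omega=\Lambda\cup\{1\}$, $\lambda_0=1$, $\delta=2-2\vartheta/\pi$ and $\chi(\lambda)=(1-\lambda)p_k(\lambda)^2$. We have $|\chi'(1)|=1$, while $\mathcal E(z^k)\ge c_1|\chi(\lambda)|\,\|z^0\|^2$. Choosing $\lambda$ to maximize $|\chi|$ gives:

**Corollary 2** *Under the assumptions of Theorem 3, there is $c_2>0$ such that, for every scheme (23) and every $k\ge1$, some strongly convex $f,g$ and some $z^0\ne z^*$ satisfy*

$$\mathcal E(z^k)-\mathcal E(z^*)\ge c_2\,k^{-2+2\vartheta/\pi}\,\|z^0-z^*\|^2.$$

On these same problems, the averaged method of [6] has error at most $2\|z^0-z^*\|^2/(k+1)^2$.

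## 5 The Number of Inner Steps

The constants in Theorem 3 depend on $K$ and $L$, so a moderate number of steps might still suffice for a given condition number. We rule this out with an example whose constants do not depend on the number of steps.

### 5.1 A Model Problem

Let $\mathcal X=\mathbb C$, $\mathcal Y=\mathbb C^2$ and

$$Ax=-x,\qquad B(y',y'')=y'',\qquad M=0,\qquad N=I-B^*B.\tag{24}$$

The inner steps are ordinary proximal gradient steps of length $1$. The first loop is an exact minimization, whatever $K$ and $\bar x$ are.

Let $L\ge2$, $0<\varepsilon\le1/4$, $0<\mu\le\varepsilon^2/L$ and $\gamma=e^{i\pi/4}$. Write $y=(\sqrt L\,a,\ a+b)$, so that $\|y\|_N^2=L|a|^2$, and set

$$f(x)=\frac\mu2|x|^2,\qquad g(y)=\frac\varepsilon2|a|^2+\frac12|b|^2+\varepsilon\,|a\wedge\gamma b|.\tag{25}$$

Then (18) holds. The function $g$ is the maximum of two quadratic forms, each at least $\frac\varepsilon4(|a|^2+|b|^2)\ge\frac\varepsilon{8L}\|y\|^2$. As $\mu\le\varepsilon/(4L)$, both $f$ and $g$ are $\mu$-strongly convex.

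Start a sweep from $(a,b)=(\gamma,\varepsilon h)$, with $|h|\le1$. Below, every $O(\cdot)$ is uniform in $L$, $\mu$ and $h$. The first loop returns

$$\frac{\gamma+\varepsilon h}{1+\mu}=\gamma+\varepsilon h',\qquad h'=h+O(\varepsilon).$$

Write the iterates of the second loop as $(\gamma+\varepsilon a_l,\varepsilon b_l)$. Then $a_0=0$, and $(a_l,b_l)$ minimizes $\Phi_\varepsilon(a,b)+\frac L2|a-a_{l-1}|^2$, where

$$\Phi_\varepsilon=\langle\gamma,a\rangle+\frac\varepsilon2|a|^2+\frac12|b|^2+\big|\operatorname{Im}b+\varepsilon\,a\wedge\gamma b\big|+\frac12|a+b-h'|^2.$$

Since $T$ ignores $\bar x$, we obtain an eigenvector of $T$ with eigenvalue $\lambda\neq0$ as soon as

$$\lambda=1+\varepsilon a_L/\gamma,\qquad h=b_L/\lambda.\tag{26}$$

### 5.2 The Limit Problem

Let $\Phi_0$ be obtained by setting $\varepsilon=0$ and $h'=h$, and let $(a_l^0,b_l^0)$ be its iterates. The optimality conditions give

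$$\operatorname{Re}a_l^0=\Big(1-\big(1+\tfrac1{2L}\big)^{-l}\Big)\big(\operatorname{Re}h-\sqrt2\big),\qquad\operatorname{Re}b_l^0=\tfrac12\big(\operatorname{Re}h-\operatorname{Re}a_l^0\big),$$

$$\operatorname{Im}a_l^0=\Big(1-\big(1+\tfrac1L\big)^{-l}\Big)\big(\operatorname{Im}h-\tfrac1{\sqrt2}\big),\qquad\operatorname{Im}b_l^0=0.$$

The last equality requires $|\operatorname{Im}(h-a_l^0)|\le1$. This holds because $\operatorname{Im}(h-a_l^0)$ is a convex combination of $\operatorname{Im}h$ and $1/\sqrt2$.

Set

$$\theta=\big(1+\tfrac1{2L}\big)^{-L},\qquad\nu_1=\frac{2(1-\theta)}{2-\theta},\qquad\nu_2=1-\big(1+\tfrac1L\big)^{-L}.$$

The map

$$h\mapsto b_L^0=\tfrac\theta2\operatorname{Re}h+\tfrac{1-\theta}{\sqrt2}$$

is a $\frac12$-contraction and sends the unit disc into the disc of radius $1/\sqrt2$. Its fixed point is $h=\nu_1/\sqrt2$, at which $a_L^0=-(\nu_1+i\nu_2)/\sqrt2$.

For $L=1$ one would have $\nu_1=\nu_2=\frac12$, in agreement with Theorem 1. For $L=2$, we have $\nu_1=\frac9{17}$ and $\nu_2=\frac59$. For $L\ge3$, we have $\nu_2\ge\frac{37}{64}$, while $\theta>e^{-1/2}>\frac35$ gives $\nu_1<\frac47$. Thus

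$$\nu_2-\nu_1\ge\tfrac1{150}\quad\text{and}\quad0<\nu_1<\nu_2<\tfrac23\qquad\text{for all }L\ge2.\tag{27}$$

### 5.3 Uniform Estimates

The iterates are bounded independently of $L$. Indeed, summing the decrease at each step gives

$$\Phi_\varepsilon(a_l,b_l)+\frac L2\sum_{j\le l}|a_j-a_{j-1}|^2\le\Phi_\varepsilon(0,0)=\frac12|h'|^2.$$

By Cauchy–Schwarz, the left-hand side is at least $\frac12|a_l|^2-|a_l|+\frac12|b_l|^2$. The same holds for $\Phi_0$. So both sequences lie in a fixed ball, on which $|\Phi_\varepsilon-\Phi_0|=O(\varepsilon)$.

Next, $(L(a_{l-1}-a_l),0)$ is a subgradient of $\Phi_\varepsilon$ at $(a_l,b_l)$, and similarly for $\Phi_0$. Test each subgradient inequality at the other iterate and add the two. With $d_l=a_l-a_l^0$, this yields

$$L\langle d_l-d_{l-1},d_l\rangle\le O(\varepsilon),\qquad\text{hence}\qquad|d_l|^2\le|d_{l-1}|^2+O(\varepsilon/L).$$

Therefore $a_L-a_L^0=O(\varepsilon^{1/2})$. The points $b_L$ and $b_L^0$ minimize the $1$-strongly convex functions $\Phi_\varepsilon(a_L,\cdot)$ and $\Phi_0(a_L^0,\cdot)$. These differ by $O(\varepsilon^{1/2})$ on bounded sets, so $b_L-b_L^0=O(\varepsilon^{1/4})$.

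For $\varepsilon$ below an absolute constant, the continuous map $h\mapsto b_L/(1+\varepsilon a_L/\gamma)$ thus sends the closed unit disc into itself. It has a fixed point, and the contraction property of the limit map forces $h=\nu_1/\sqrt2+O(\varepsilon^{1/4})$. By (26), $T$ has an eigenvalue $\lambda=1-\varepsilon\zeta$ with

$$\zeta=\frac{\nu_1+\nu_2}2+i\,\frac{\nu_2-\nu_1}2+O(\varepsilon^{1/4}).$$

By (27), for small $\varepsilon$ this number lies in the compact set $Z=\{|\zeta|\le1,\ \operatorname{Im}\zeta\ge1/400\}$. Using (19), we fix $\varepsilon$ once and for all so that, in addition, $\Gamma>1$ on $1-\varepsilon Z$. Lemma 2 then provides absolute constants $\bar\beta$ and $\kappa$.

Finally, choose $c_0\le\varepsilon^2$ with $(1-\sqrt{c_0})^2\ge\bar\beta$. If $\mu\le c_0$ and $t(t-1)\mu\ge1$, then $1/t\le\sqrt{c_0}$, so $\omega^2\ge\bar\beta$. Together with Theorem 1, this gives our second main result.

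**Theorem 4** *There are absolute constants $c_0>0$, $\bar\beta<1$ and $\kappa>1$ such that the following holds for every $\mu>0$. Run Algorithm 1 with rule (5), or with rule (6) and $t(t-1)\mu\ge1$.*

*(i) If each of $K,L$ is either equal to $1$ or at least $4/\mu$, the bounds of Theorem 1 hold for all operators satisfying (7) and all $\mu$-strongly convex $f,g$.*

*(ii) If $2\le L\le c_0/\mu$ and $K$ is arbitrary, the operators (24) and the $\mu$-strongly convex functions (25) admit a starting point such that*

$$\liminf_k\|z^k-z^*\|^{1/k}\ge\kappa.$$

*This remains true for every sequence $\beta_k\in[0,1]$ with $\liminf_k\beta_k\ge\bar\beta$.*

*Remark* Since $\bar x$ plays no role in (24), statement (ii) also holds if only $y$ is overrelaxed, its loop being started from $\bar y$. With this initialization, it therefore covers the variant called AAMM-inexact in [6].

## 6 Application: The Even/Odd Splitting

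In [5,6], the edges of a pixel grid are grouped into the $2\times2$ squares whose corner $(i,j)$ has two even coordinates, and those whose corner has two odd coordinates. If $D^e,D^o$ are the corresponding finite differences, then $A=D^{e,*}$ and $B=D^{o,*}$. Before the normalization (7), the metrics are $M=I/\tau-A^*A$ and $N=I/\tau-B^*B$, with $0<\tau\le1/4$.

### 6.1 General Convex Functions

Suppose that the grid contains a square of mixed parity together with its four neighbors. Two sides of this square belong to even neighbors, and two to odd ones. The unit circulation around it is divergence free, so it defines a pair $(v,w)$ with $Av+Bw=0$.

On each of the two even neighbors, $v$ is supported on a single edge, while $A^*Av$ does not vanish on the two adjacent edges. Hence $Mv\notin\mathbb Rv$, and likewise $Nw\notin\mathbb Rw$. So (H) holds unless $K=L=1$. Additional channels can be constrained to vanish, and we obtain:

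**Corollary 3** *For the even/odd operators on such a grid, with at least two channels and rule (5), one has $\mathcal E(z^k)\to\min\mathcal E$ for all $f,g,z^0$ as in Sect. 1 if and only if $K=L=1$.*

### 6.2 Huber Total Variation

A justification of the unaveraged method for denoising must therefore use the particular functions of that problem. Given an image $u^\dagger$, the dual problem in [6] has the form

$$\min_\xi\ \frac12\|D^*\xi-u^\dagger\|^2+\frac\eta2\|\xi\|^2\qquad\text{subject to }|\xi_\square|\le r\text{ on each even or odd square }\square.$$

Here $D=(D^e,D^o)$, $r>0$, and $\eta>0$ is proportional to the Huber parameter. This is an instance of (1), with $\mu=\tau\eta$ after normalization.

Let $\Pi$ be the projection onto the constraints, $\xi$ the solution and $u=u^\dagger-D^*\xi$. Optimality reads $\xi=\Pi(Du/\eta)$. At the solution, the proximal step on a square projects the vector

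$$\frac{\xi_\square+\tau(Du)_\square}{1+\tau\eta}$$

onto the ball of radius $r$. The projection is differentiable unless this vector has norm exactly $r$. In that case the vector equals $\xi_\square$, so that $|(Du)_\square|=\eta r$.

The images $u$ satisfying this equality on some square form a Lebesgue null set. Since $u^\dagger=u+D^*\Pi(Du/\eta)$ is a Lipschitz function of $u$, the corresponding data form a null set too. Outside it (17) holds, and Theorem 2 applies.

**Corollary 4** *Let $\eta>0$, and use rule (6) with $t(t-1)\tau\eta\ge1$. For almost every gray or color image $u^\dagger$ and all $K,L\ge1$, Algorithm 1 converges from a neighborhood of the solution, with $\limsup_k\|z^k-z^*\|^{2/k}\le1-1/t$.*

## 7 Conclusion

The averages in [6] cannot be dropped in general. Without them, a second inner step can turn an accelerated method into an exponentially divergent one. In the worst case, stability returns only when the number of steps is of the order of the condition number. The failure is invisible on quadratic problems and, for strongly convex problems, near nondegenerate solutions. This is consistent with its absence from the experiments.

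Our examples use specially constructed functions and starting points. We have not decided whether Algorithm 1 converges from every starting point for the ball constraints of the total variation itself. Corollary 3 shows that, for color images, a proof cannot rest on the splitting and convexity alone.
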